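\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\begin{document}
\title{A Sharp $n/\log n$ Barrier for Gibbs Conditioning\\ in Threshold Models with Arbitrary Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many obligors of a homogeneous threshold model remain approximately independent after conditioning on a large loss, when the factor distribution is arbitrary. The default probability is assumed bounded below, and the loss given default is nonnegative, has a moment generating function with open domain, and satisfies Cram\'er's smoothness condition. We take the total variation distance from a block of $k$ out of $n$ obligors to the nearest i.i.d.\ law, and integrate it with an explicit weight over a compact interval of loss levels above the mean loss given default. When $k\to\infty$ and $k\log k=o(n)$, the worst case over factor distributions is asymptotic to $(2\pi e)^{-1/2}\,k\log k/n$. Gibbs conditioning holds at most levels, uniformly in the factors, if and only if $k=o(n/\log n)$. Beyond this scale, a vanishing perturbation of the Gaussian model drives the distance to one at every such level, and we find the exact profile of the transition. Hence the range $k=o(n)$ stated by Deng, Vidyashankar and Collamore needs further hypotheses, whichever i.i.d.\ approximation is used. Exceptional levels cannot be avoided: for any diverging block size, a single factor distribution makes convergence fail at every level.
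\end{abstract}

\section{Introduction}
In a threshold model, each unit of a large system fails when a latent variable crosses a critical value, and all the latent variables respond to common factors. This is the standard description of a credit portfolio \citep{Vasicek,MFE}. A Gibbs conditioning principle describes the portfolio given that a large loss has occurred, and asserts that a block of obligors then behaves like an i.i.d.\ sample from a tilted law. We ask how long the block can be when nothing is assumed about the shape of the factor distribution.

We work in the triangular array model of \citet{DVC}. The default indicators and the total loss are
\begin{equation}\label{eq:model}
X_i=\mathbf 1\{\cZ_n+b\epsilon_i\le v\},\qquad L_n=\sum_{i=1}^nU_iX_i .
\end{equation}
Here $b\in(0,1)$, $v\in\R$, and $\cZ_n$ is a weighted sum of any number of common factors. The noise variables $\epsilon_i$ and the losses given default $U_i$ are i.i.d.\ copies of $\epsilon$ and $U$, and the three sources of randomness are independent. The conditioning event is $\{L_n\ge nx\}$ with $x>\mu_U=\E[U]$.

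Without a factor, the admissible block size is $k=o(n)$; see \citet{Csiszar} for the principle and \citet{DF} and \citet{DZ} for growing blocks. For smooth exponential families conditioned on the value of the sum, Diaconis and Freedman showed that the total variation error is asymptotic to $\gamma k/n$ when $k\to\infty$ and $k=o(n)$. In our normalization their constant is
\[
\gamma=(2\pi e)^{-1/2}.
\]
The range $o(n)$ also holds for mean-field Gibbs measures with a unique nondegenerate minimizer \citep{BAZ}. For the Curie--Weiss model, exact profiles and rates are due to \citet{JKLM} and \citet{JLT}. For mixtures, \citet{DDD} study conditional portfolio behavior by large deviation methods, and \citet{PZ} obtain mixtures of tilted laws as limits on finite alphabets. The closest work is \citet[Theorem~2.4]{DVC}, which gives an i.i.d.\ limit in total variation for fixed blocks in \eqref{eq:model}. Their abstract and a remark following their proof state an extension to $k=o(n)$.

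A particular product approximation may fail only because it is badly centered. To rule this out, we study the distance to the \emph{nearest} i.i.d.\ law,
\begin{equation}\label{eq:d}
d_{n,k}(x)=\inf_Q\big\|\mathcal L\big((U_i,X_i)_{i\le k}\,\big|\,L_n\ge nx\big)-Q^{\otimes k}\big\|_{\TV},
\end{equation}
where $Q$ may depend on $n$, $k$, $x$ and the model. Our main result, under the assumptions on $U$ in Section~\ref{sec:model}, is
\begin{equation}\label{eq:main}
\sup\int_I d_{n,k}(x)\,w(x)\,dx\ \sim\ \gamma\,\frac{k\log k}{n},\qquad k\to\infty,\quad k\log k=o(n).
\end{equation}
The supremum is over factor distributions subject only to a lower bound on the chance of default. The set $I$ is any compact interval of levels between $\mu_U$ and the essential supremum of $U$, and $w$ is an explicit positive weight. Thus the worst factor multiplies the Diaconis--Freedman rate by exactly $\log k$. The right side depends neither on $I$ nor on $U$.

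The upper bound is a Gibbs principle that needs no density, tail condition or convergence of the factors. It holds at most levels for all $k=o(n/\log n)$. This range cannot be enlarged. We construct models, including vanishing perturbations of the Gaussian model, in which $d_{n,k}(x)\to1$ at \emph{every} level as soon as $k\log n/n\to\infty$. The logarithm disappears from the upper bound when the conditional survival probability is bounded away from zero. It belongs to the regime, singled out by \citet{DVC}, in which nearly every obligor defaults.

An informal picture explains the scale. Take $K$ sectors, each healthy with probability $1/2$. Each obligor picks a sector at random and survives exactly when that sector is healthy. Given a large loss, a sector stays healthy with probability about $e^{-C_xn/K}$ for a constant $C_x\in(0,1)$. If $K\ll n/\log n$, all sectors fail, the factor is frozen, and independence is restored. At $K=n/\log n$, the number of healthy sectors is still large and random at every level $x$. A block of about $K$ obligors detects its fluctuations.

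The upper bound rests on the fact that the conditional variance of the factor is controlled by the $x$-derivative of its conditional mean. Integrating such a relation over a parameter is a familiar device in spin glass theory and inference \citep{GG,Montanari}. Variance-to-mean bounds for mixtures are likewise classical in Poisson approximation \citep{BHJ}. To reach the exact constant, we use an entropy inequality that combines two such derivatives without loss. The two-variance Gaussian profile in our examples has the same form as those of \citet{DF} and \citet{JKLM}, where it occurs at $k$ of order $n$.

Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} reduces the conditional law to an explicit mixture, Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:conc} lists what remains open. The lemmas and propositions are proved in Appendices~\ref{app:A} and~\ref{app:B}.

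\section{Main Results}\label{sec:main}

\subsection{Model description and assumptions}\label{sec:model}
Write $\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$. Let $\PP_U$ be the law of $U$, which does not depend on $n$, and put $\lambda_U(\theta)=\E[e^{\theta U}]$ and $\Lambda_U=\log\lambda_U$. The following two conditions are assumed throughout.
\begin{itemize}
\item[(U1)] $U\ge0$, and the set $\{\theta:\lambda_U(\theta)<\infty\}$ is open.
\item[(U2)] (Cram\'er's condition) $\limsup_{|t|\to\infty}|\E[e^{itU}]|<1$.
\end{itemize}
They hold for gamma laws, and for every bounded nonnegative law with an absolutely continuous component.

Let $u^*=\operatorname{ess\,sup}U$. A \emph{level} is a number $x\in(\mu_U,u^*)$. For a level $x$, let $\theta_x>0$ solve $\Lambda_U'(\theta_x)=x$, and set
\[
\lambda_x=\lambda_U(\theta_x),\qquad C_x=1-\frac1{\lambda_x}\in(0,1),\qquad
w(x)=\frac{x}{\Lambda_U''(\theta_x)}=\frac{d}{dx}\log\lambda_x .
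\]
The derivative of $C_x$ is $C_x'=w(x)/\lambda_x$.

Given $\cZ_n=z$, the obligors survive independently with probability $\mathsf q(z)=1-F_\epsilon((v-z)/b)$, where $F_\epsilon$ is the distribution function of $\epsilon$. The factors, their number, their weights and the noise therefore enter only through the law $\nu$ of $\mathsf q(\cZ_n)$ on $[0,1]$. We call $\nu$ the \emph{factor law} and write $d_{n,k}(x;\nu)$ for \eqref{eq:d}. This quantity is nondecreasing in $k$ and left-continuous in $x$. If $\epsilon$ has a positive continuous density, then $\mathsf q$ is a diffeomorphism from $\R$ to $(0,1)$, so every law on $(0,1)$ occurs.

Fix $\delta\in(0,1/2]$ and an interval of levels $I=[x_0,x_1]$ with $x_0<x_1$. Put
\[
\cM_\delta=\{\nu:\ \nu([0,1-\delta])\ge\delta\}.
\]
This class contains every model whose unconditional default probability is at least $2\delta$. Block sizes always satisfy $1\le k\le n$.

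\subsection{The worst-case distance from independence}
Our first result is a finite-sample bound that is uniform in the factor law. Let $q_\nu$ be the left endpoint of the support of $\nu$, with the convention $1/0=\infty$.

\begin{thm}\label{thm:upper}
Assume {\rm(U1)--(U2)}. There is a constant $C=C(U,I,\delta)$ such that, for all $k\le n$ and all $\nu\in\cM_\delta$,
\[
\int_I d_{n,k}(x;\nu)\,w(x)\,dx\ \le\ \frac kn\Big(\gamma\log\min\{k,1/q_\nu\}+C\Big).
\]
\end{thm}

In particular, the levels in $I$ at which $d_{n,k}>\varepsilon$ have Lebesgue measure $O(k\log(k+1)/(\varepsilon n))$. If $q_\nu$ stays bounded away from zero, the integral is $O(k/n)$. This happens, for instance, when the $\cZ_n$ have a common lower bound and $\epsilon$ is unbounded above. In general, neither the logarithm nor its coefficient can be reduced.

\begin{thm}\label{thm:lower}
Assume {\rm(U1)--(U2)}. If $k_n\to\infty$ and $k_n\log k_n=o(n)$, then
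\[
\lim_{n\to\infty}\ \frac{n}{k_n\log k_n}\ \sup_{\nu\in\cM_\delta}\int_I d_{n,k_n}(x;\nu)\,w(x)\,dx=\frac1{\sqrt{2\pi e}} .
\]
\end{thm}

\subsection{Failure at every level beyond $n/\log n$}
For $V\ge0$, let $D(V)=\|\cN(0,1+V)-\cN(0,1)\|_{\TV}$, and put $D(\infty)=1$. The function $D$ is continuous on $[0,\infty]$ and vanishes only at $0$. The models in the next theorem do not depend on $U$, on $x$ or on the block size.

\begin{thm}\label{thm:example}
Assume {\rm(U1)--(U2)}, and let $k_n(\log n)/n\to s\in[0,\infty]$. In each of the following cases, the factor laws $\nu_n$ satisfy
\begin{equation}\label{eq:profile}
d_{n,k_n}(x;\nu_n)\longrightarrow D(s/\lambda_x)\qquad\text{for every level }x .
\end{equation}
\begin{enumerate}
\item {\rm(Independent factors.)} The noise is uniform on $[-1,1]$, $v=0$, and $\cZ_n/b$ is the average of $\lfloor n/\log n\rfloor$ independent fair signs.
\item {\rm(Perturbation of a given model.)} Let $\epsilon$ have a positive continuous density, and let $\cZ$ be any real random variable. There are factors $\cZ_n$ with $\PP(\cZ_n\ne\cZ)\to0$ for which \eqref{eq:profile} holds. They have densities if $\cZ$ does.
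\item {\rm(One fixed factor.)} Let $\epsilon$ have a positive continuous density. There are a random variable $\cZ$ with a positive density on $\R$ and a sequence $n_j\to\infty$ such that, with $\cZ_n\equiv\cZ$, \eqref{eq:profile} holds along $(n_j)$.
\end{enumerate}
\end{thm}

The proof shows that the number of survivors in the block already witnesses the lower bound in \eqref{eq:profile}. Combining Theorem~\ref{thm:upper} with case~1, applied along a subsequence on which $k_n(\log n)/n$ converges in $[0,\infty]$, gives the exact range.

\begin{cor}\label{cor:range}
Under {\rm(U1)--(U2)}, $\ \sup_{\nu\in\cM_\delta}\int_Id_{n,k_n}(x;\nu)\,dx\to0$ if and only if $k_n=o(n/\log n)$.
\end{cor}

\begin{rem}[The range $o(n)$]
In case~2, take $\cZ$ and $\epsilon$ Gaussian and $U$ exponential. Then $\cZ_n\to\cZ$ in probability and in total variation, $\cZ$ has support $\R$, and neither $b$ nor $U$ depends on $n$. This is within the setting of \citet[Theorem~2.4]{DVC}. For $k_n=\lfloor n/\sqrt{\log n}\rfloor=o(n)$, the distance to every i.i.d.\ law tends to one at every level. So their extension to all $k_n=o(n)$ needs additional hypotheses, and neither recentering nor discarding levels repairs it. Our examples do not concern their statement for fixed $k$ or their parametric families of factor tails.
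\end{rem}

\subsection{Exceptional levels and exceptional portfolio sizes}
The last theorem shows that the integral in Theorem~\ref{thm:upper} and the subsequence in case~3 of Theorem~\ref{thm:example} are both necessary.

\begin{thm}\label{thm:fixed}
Assume {\rm(U1)--(U2)}.
\begin{enumerate}
\item For every sequence $k_n\to\infty$, there is a law $\nu$ with a positive density on $(0,1)$ such that $\limsup_n d_{n,k_n}(x;\nu)\ge1/2$ at every level $x$.
\item Fix $\nu\in\cM_\delta$ and a level $x$. If $k_n=o(n)$, then
\[
\frac1{\log N}\sum_{n\le N}\frac{d_{n,k_n}(x;\nu)}{n}\longrightarrow0\qquad\text{as }N\to\infty .
\]
\end{enumerate}
\end{thm}

\section{Preliminary results}\label{sec:prelim}
From now on, $c$ and $C$ are positive constants that depend only on $(U,I,\delta)$ unless stated otherwise, and they may differ between occurrences. When a single level is considered, we choose $I$ to contain it. Put $\bar q=1-\delta/2$ and $R=I\times[0,\bar q]$.

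Let $\PP_q$ be the law of the portfolio when the survival probability equals $q$. Under $\PP_q$, the variable $U_1X_1$ has moment generating function
\[
M(\theta,q)=q+(1-q)\lambda_U(\theta).
\]
For $(x,q)\in R$, let $\theta=\theta(x,q)$ solve $\partial_\theta\log M=x$. Evaluating at this root, define the following functions of $(x,q)$:
\[
J=\theta x-\log M,\qquad \sigma^2=\partial_\theta^2\log M,\qquad \psi=\frac1{\theta\sigma},\qquad r=\frac qM .
\]
Let $Q_{x,q}$ be the law of $(U_1,X_1)$ under $\PP_q$, tilted by $e^{\theta U_1X_1}/M$. Under $Q_{x,q}$, with probability $r$ we have $X_1=0$ and $U_1\sim\PP_U$. Otherwise $X_1=1$, and $U_1$ has law $e^{\theta u}\PP_U(du)/\lambda_U(\theta)$.

\begin{prop}\label{prop:tilt}
The functions $\theta,J,\sigma,\psi,r$ are well defined and smooth on $R$, and $\partial_xJ=\theta$. Each of $\theta$, $\sigma$, $1-r$, $\partial_q\theta$, $\partial_qJ$ and $\partial_qr$ lies in $[c,C]$. At $q=0$,
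\[
\partial_qJ=C_x,\qquad \partial_q\theta=C_x',\qquad \partial_qr=1/\lambda_x .
\]
\end{prop}

The next proposition is a uniform version of classical estimates \citep{BR,DF,DZ}. We include a proof because we need errors of order $1/n$, uniformly down to $q=0$.

\begin{prop}\label{prop:BR}
Uniformly in $(x,q)\in R$ and $k\le n$,
\begin{gather}
\PP_q(L_n\ge nx)=\frac{\psi(x,q)\,e^{-nJ(x,q)}}{\sqrt{2\pi n}}\big(1+O(1/n)\big),\label{eq:BR}\\
\big\|\PP_q\big((U_i,X_i)_{i\le k}\in\cdot\,\big|\,L_n\ge nx\big)-Q_{x,q}^{\otimes k}\big\|_{\TV}\le Ck/n.\label{eq:iid}
\end{gather}
\end{prop}

For $\nu\in\cM_\delta$, define a probability measure on $[0,\bar q]$ by
\begin{equation}\label{eq:post}
\pi_{n,x}(dq)\ \propto\ \psi(x,q)\,e^{-nJ(x,q)}\,\mathbf 1\{q\le\bar q\}\,\nu(dq).
\end{equation}
It approximates the law of the survival probability given the large loss.

\begin{prop}\label{prop:mix}
For all $\nu\in\cM_\delta$, $x\in I$ and $k\le n$,
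\[
\Big\|\mathcal L\big((U_i,X_i)_{i\le k}\,\big|\,L_n\ge nx\big)-\int Q_{x,q}^{\otimes k}\,\pi_{n,x}(dq)\Big\|_{\TV}\le Ck/n .
\]
\end{prop}

\section{Proofs}\label{sec:proofs}
The four lemmas stated in this section are proved in Appendix~\ref{app:A}.

\subsection{Proof of Theorem \ref{thm:upper}}
We first reparametrize, so that the slope of $\theta$ is smallest at $q=0$. Put
\[
A=1+\max_R|\partial_q\log\partial_q\theta|,\qquad y=\frac{1-e^{-Aq}}{A}.
\]
Then $cq\le y\le q$, and $dy/dq=1$ at $q=0$. Moreover,
\begin{equation}\label{eq:slope}
\partial_y\theta=e^{Aq}\,\partial_q\theta(x,q)\ \ge\ \partial_q\theta(x,0)=C_x'\qquad\text{on }R .
\end{equation}
Fix $x$. Let $f_y$ be the density of $Q_{x,q}$ with respect to the product of $\PP_U$ and counting measure on $\{0,1\}$, and let $F_y=f_y^{\otimes k}$. Dots denote derivatives in $y$. Set
\[
a=1/k,\qquad \eta(y)=y-2\sqrt{a/(y+a)} .
\]
Then $|\eta|\le2$ and $\eta'(y)=1+a^{1/2}(y+a)^{-3/2}$.

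\begin{lem}\label{lem:second}
The map $y\mapsto F_y$ is twice continuously differentiable in $L^1$. Uniformly on $R$ and in $k\ge1$,
\[
\tfrac12\|\ddot F_y\|_1\le\frac{2\gamma k}{\lambda_x(y+a)}+Ck\,\eta'(y).
\]
\end{lem}

Write $\Ent(Y)=\E[Y\log Y]-\E[Y]\log\E[Y]$. The usual bounds $\Ent(Y)\le\Var(Y)/\E[Y]$ and $\Ent(Y)\le\Cov(Y,\log Y)$ each lose a factor of two when $Y$ is concentrated. The following combination does not.

\begin{lem}\label{lem:ent}
If $Y$ takes values in a compact subset of $(0,\infty)$, then
\[
\Ent(Y)\le\frac16\,\frac{\Var(Y)}{\E[Y]}+\frac13\Cov(Y,\log Y).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $d_{n,k}\le1$, we may assume that $n$ exceeds a constant. A subscript $x$ indicates that $q$, and hence $y$, is distributed according to $\pi_{n,x}$. Let $m=\E_x[y]$ and $Y=y+a$. Taylor's formula gives
\[
\E_x[F_y]-F_m=\E_x\int_m^y(y-u)\ddot F_u\,du .
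\]
Direct integration and the monotonicity of $\eta$ give
\[
\E_x\int_m^y\frac{y-u}{u+a}\,du=\Ent_x(Y),\qquad
\E_x\int_m^y(y-u)\eta'(u)\,du\le\Cov_x(y,\eta(y)).
\]
Now $F_m$ is the density of an i.i.d.\ law. Hence Proposition~\ref{prop:mix} and Lemma~\ref{lem:second} yield
\begin{equation}\label{eq:pointwise}
d_{n,k}(x;\nu)\le\frac{2\gamma k}{\lambda_x}\Ent_x(Y)+Ck\Cov_x(y,\eta(y))+\frac{Ck}n .
\end{equation}

We bound the first two terms by derivatives in $x$. For a bounded function $\phi$, differentiating \eqref{eq:post} gives
\[
\frac d{dx}\E_x[\phi(y)]=-\Cov_x\big(\phi(y),\,n\theta-\partial_x\log\psi\big).
\]
By \eqref{eq:slope}, the second argument has $y$-derivative at least $(n-C)C_x'$. Two nondecreasing functions of $y$ have nonnegative covariance. So, for nondecreasing $\phi$,
\begin{equation}\label{eq:flow}
-\frac d{dx}\E_x[\phi(y)]\ge(n-C)\,C_x'\Cov_x(\phi(y),y).
\end{equation}
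Taking $\phi=\eta$ shows that $\int_I\Cov_x(y,\eta(y))\,w(x)\,dx\le C/n$.

For the main term, consider
\[
\Psi(x)=\tfrac13\log\E_x[Y]+\tfrac23\E_x[\log Y].
\]
Apply \eqref{eq:flow} with $\phi(y)=y+a$ and with $\phi(y)=\log(y+a)$, and then use Lemma~\ref{lem:ent}:
\[
-\Psi'(x)\ge(n-C)C_x'\Big(\frac13\frac{\Var_x(Y)}{\E_x[Y]}+\frac23\Cov_x(Y,\log Y)\Big)\ge2(n-C)C_x'\Ent_x(Y).
\]
We have $c\max\{q_\nu,1/k\}\le Y\le2$ almost surely, so the oscillation of $\Psi$ is at most $\log\min\{k,1/q_\nu\}+C$. Since $w(x)/\lambda_x=C_x'$, it follows that
\[
\int_I\frac{2\gamma k}{\lambda_x}\Ent_x(Y)\,w(x)\,dx\le\frac{\gamma k}{n-C}\Big(\log\min\{k,1/q_\nu\}+C\Big).
\]
Replacing $n-C$ by $n$ costs $O(k/n)$, because $\log k\le n$. Integrating \eqref{eq:pointwise} against $w$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
The first lemma converts Gaussian fluctuations of the factor into the exact distance from the set of i.i.d.\ laws.

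\begin{lem}\label{lem:gauss}
Along a sequence $n\to\infty$, let $\nu_n\in\cM_\delta$, $x_n\to x$ in $I$, $k_n=o(n)$, $q_n\to0$ and $k_nq_n\to\infty$. Suppose that, under $\pi_{n,x_n}$,
\[
\sqrt{k_n/q_n}\,(q-q_n)\Rightarrow\cN(0,\beta)\qquad\text{for some }\beta\in(0,\infty).
\]
Then $d_{n,k_n}(x_n;\nu_n)\to D(\beta/\lambda_x)$.
\end{lem}

The second lemma produces such fluctuations from binomial weights.

\begin{lem}\label{lem:binom}
Fix $\alpha\in(0,\bar q]$ and $\varepsilon\in(0,1/2)$, and let $K\to\infty$. Let $g=g_K\in C^2[0,\alpha]$ and $t=g'(0)$ satisfy
\[
\varepsilon\log K\le t\le(1-\varepsilon)\log K,\qquad g'\ge ct,\qquad |g''|\le Ct .
\]
Let $B$ have mass function proportional to $\binom Kje^{-Kg(j/K)}$ on the integers $0\le j\le\alpha K$. Then $(B-m)/\sqrt m\Rightarrow\cN(0,1)$ for some $m\sim Ke^{-t}$. The same holds if the value $j=0$ is removed, and if the weights are multiplied by $\psi(x_K,j/K)$ for any $x_K\in I$.
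\end{lem}

We use the two lemmas together. Suppose that, under $\pi_{n,x_n}$, we have $q=B/K$ with $B$ as in Lemma~\ref{lem:binom}. Suppose also that $k_n=o(n)$ and $k_n/K\to\beta\in(0,\infty)$. Put $q_n=m/K$. Then $q_n\to0$, $k_nq_n\sim\beta m\to\infty$, and
\begin{equation}\label{eq:link}
\sqrt{k_n/q_n}\,(q-q_n)=\sqrt{k_n/K}\ \frac{B-m}{\sqrt m}\Rightarrow\cN(0,\beta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, fix $\beta>0$ and $\varepsilon\in(0,1/2)$. Put $K=\lceil k_n/\beta\rceil$, and define $\nu_n\in\cM_\delta$ by
\[
\nu_n(\{j/K\})\ \propto\ \binom Kj e^{nJ(x_0,j/K)},\qquad 1\le j\le K/2 .
\]
At level $x$, the measure $\pi_{n,x}$ has the form of Lemma~\ref{lem:binom}, with
\[
g(q)=\frac nK\int_{x_0}^x\theta(x',q)\,dx',\qquad t=t(x)=\frac nK\,(C_x-C_{x_0}).
\]
By Proposition~\ref{prop:tilt}, $t(x)$ and $g'$ are both comparable to $n(x-x_0)/K$, and $|g''|\le Ct(x)$. Let
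\[
I_n=\{x\in I:\ \varepsilon\log K\le t(x)\le(1-\varepsilon)\log K\}.
\]
Since $K\log K=o(n)$, the interval $I_n$ shrinks to $x_0$, and for large $n$
\[
\int_{I_n}C_x'\,dx=(1-2\varepsilon)\frac{K\log K}n .
\]
Put $V=\beta/\lambda_{x_0}$. By \eqref{eq:link} and Lemma~\ref{lem:gauss}, $d_{n,k_n}(x_n;\nu_n)\to D(V)$ for every choice of $x_n\in I_n$. The convergence is therefore uniform on $I_n$. As $w(x)=\lambda_xC_x'$, we obtain
\[
\int_Id_{n,k_n}(x;\nu_n)\,w(x)\,dx\ge(1-2\varepsilon+o(1))\,\frac{D(V)}V\,\frac{k_n\log k_n}n .
\]
The standard normal density is at least $\gamma$ on $[-1,1]$. Comparing the two normal laws on this interval gives
\[
D(V)\ge2\gamma\big(1-(1+V)^{-1/2}\big)\ge\frac{\gamma V}{1+V}.
\]
Now let $\beta\downarrow0$ and $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}
\begin{proof}
By monotonicity in $k$ and continuity of $D$, it suffices to treat $s\in(0,\infty)$. Put $K=\lfloor n/\log n\rfloor$, so that $k_n/K\to s$ and $k_n=o(n)$. Fix a level $x$. All constructions are needed only for large $n$.

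\medskip\noindent\textbf{Independent factors.}
Here $\mathsf q(\cZ_n)=(1+\cZ_n/b)/2$ is the proportion of positive signs. Thus $\nu_n$ is the law of $B/K$ with $B\sim\mathrm{Bin}(K,1/2)$, and $\nu_n\in\cM_\delta$. The measure $\pi_{n,x}$ has the form of Lemma~\ref{lem:binom}, with
\[
g(q)=\frac nKJ(x,q),\qquad t=\frac nKC_x\sim C_x\log K .
\]
The hypotheses of that lemma follow from $0<C_x<1$ and Proposition~\ref{prop:tilt}. Then \eqref{eq:link} and Lemma~\ref{lem:gauss} give \eqref{eq:profile}.

\medskip\noindent\textbf{A stable version.}
Let $B\sim\mathrm{Bin}(K,1/2)$ be conditioned on $1\le B\le K/2$, and let $W$ be independent and uniform on $(0,1)$. Let $\tilde\nu_n$ be the law of $(B-W/n)/K$. It has a density and is carried by $[1/n,1/2]$.

The shift by $W/(nK)$ multiplies the weight $\psi e^{-nJ}$ by $1+O(1/K)$. It moves the left side of \eqref{eq:link} by $o(1)$. So the hypothesis of Lemma~\ref{lem:gauss} holds for $\tilde\nu_n$, with $\beta=s$.

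Put $\rho_n=(\log n)^{-1/2}$. We claim that \eqref{eq:profile} holds along any sequence on which $\nu_n\in\cM_\delta$ and
\begin{equation}\label{eq:stable}
\nu_n=\varepsilon_n\tilde\nu_n+\nu_n',\qquad \varepsilon_n\ge1/n,\qquad \nu_n'\ge0,\qquad \nu_n'([0,\rho_n])\le e^{-n}.
\end{equation}
To see this, integrate $e^{-n(J(x,q)-J(x,0))}$ over $[0,\bar q]$ against each of the two parts. From $B=1$ alone, the first part contributes at least
\[
n^{-1}2^{-K}e^{-Cn/K}\ge e^{-Cn/\log n}.
\]
The second part contributes at most $e^{-n}+e^{-cn\rho_n}$, which is negligible in comparison. As $\psi$ is bounded above and below, the measures \eqref{eq:post} built from $\nu_n$ and from $\tilde\nu_n$ are at total variation distance $o(1)$. Lemma~\ref{lem:gauss} proves the claim.

\medskip\noindent\textbf{Perturbation of a given model.}
Choose $\delta$ so that the law of $\mathsf q(\cZ)$ belongs to $\cM_\delta$. Let $E_n$ be the union of $\{\mathsf q(\cZ)\le\rho_n\}$ and an independent event of probability $1/n$. Since $\mathsf q(\cZ)>0$, we have $\PP(E_n)\to0$. Off $E_n$, set $\cZ_n=\cZ$. On $E_n$, let $\mathsf q(\cZ_n)$ be an independent draw from $\tilde\nu_n$. Then $\nu_n\in\cM_\delta$, and \eqref{eq:stable} holds with $\varepsilon_n=\PP(E_n)$.

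\medskip\noindent\textbf{One fixed factor.}
Take $n_1$ large and $n_{j+1}\ge\exp(2n_j^2)$. Let $\mathsf q(\cZ)$ have law
\[
\nu=\sum_{j\ge1}n_j^{-1}\tilde\nu_{n_j}+\nu^0,
\]
where $\nu^0$ carries the remaining mass and has density proportional to $\exp(-e^{2/q^2})$ on $(0,1)$. Then $\nu\in\cM_\delta$ for some $\delta$.

Consider $n=n_j$. The earlier terms of the sum give no mass to $[0,\rho_n]$, because $\rho_n<1/n_{j-1}$. The later terms have total mass at most $2/n_{j+1}$, and $\nu^0([0,\rho_n])=O(e^{-n^2})$. So \eqref{eq:stable} holds for large $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
\textbf{Part 1.} By monotonicity in $k$, we may assume that $k_n\le\sqrt n$. Put $q_j=4^{-j}$. Choose $T_j\ge1$ so that
\[
T_j\ge j\,(T_1+\dots+T_{j-1})\qquad\text{and}\qquad k_n\ge8^j\ \text{ for all }n\ge T_j .
\]
Let $\nu=\sum_{j\ge1}p_j\nu^j$, where $\sum_jp_j=1$ and $p_{j+1}/p_j=e^{-T_j}$. Here $\nu^j$ is a probability law on $[q_j,q_{j-1}]$ with a positive density, which gives mass at least $1-2^{-j}$ to $[q_j,q_j(1+T_j^{-2})]$. Choose $\delta$ with $\nu\in\cM_\delta$.

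Fix a level $x$, and set
\[
\Delta_j=J(x,q_j)-J(x,q_{j+1})\asymp4^{-j},\qquad n=n_j=\lfloor T_j/\Delta_j\rfloor .
\]
Let $m_i=p_i\int_{[0,\bar q]}\psi e^{-nJ}\,d\nu^i$. For $i\in\{j,j+1\}$ we have $nq_iT_i^{-2}\to0$ as $j\to\infty$. Since $J$ increases in $q$, it follows that
\[
m_i\sim p_i\,\psi(x,0)\,e^{-nJ(x,q_i)},
\]
and that a proportion $1-o(1)$ of $m_i$ comes from $[q_i,q_i(1+T_i^{-2})]$. Hence $m_{j+1}/m_j\sim e^{n\Delta_j-T_j}\to1$. The remaining terms are negligible, because
\[
\frac1{m_j}\sum_{i<j}m_i\le Ce^{T_j/j-cT_j}\to0,\qquad
\frac1{m_{j+1}}\sum_{i>j+1}m_i\le Ce^{CT_j-T_{j+1}}\to0 .
\]
Thus, under $\pi_{n,x}$, the ratio $q/q_j$ converges in law to the uniform law on $\{1/4,1\}$.

Let $S$ be the number of survivors in the block. For large $j$ we have $n\ge T_j$, so $k_nq_j\ge2^j$. By Propositions~\ref{prop:tilt} and~\ref{prop:mix} and Chebyshev's inequality, the conditional law of $\lambda_xS/(k_nq_j)$ has the same two-point limit. Under any sequence of i.i.d.\ laws, $S$ is binomial. In that case every subsequence has a further subsequence along which $\lambda_xS/(k_nq_j)$ converges in probability to a constant in $[0,\infty]$. Therefore $\liminf_jd_{n_j,k_{n_j}}(x;\nu)\ge1/2$.

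\medskip\noindent\textbf{Part 2.} A subscript $n$ now refers to $\pi_{n,x}$. Since $\eta'(y)\le3/(y+a)$, Lemma~\ref{lem:second} gives $\|\ddot F_y\|_1\le Ck/(y+a)$. Repeat the derivation of \eqref{eq:pointwise}, and use $\Ent(Y)\le\Var(Y)/\E[Y]$. For $n\le N$, this yields
\[
\frac{d_{n,k_n}(x;\nu)}{k_n}\le C\,\frac{\Var_n(y)}{e_n}+\frac Cn,\qquad\text{where } e_n=\E_n[y]+\frac1N .
\]
Since $\pi_{n+1,x}\propto e^{-J}\pi_{n,x}$ and $\partial_yJ\ge c$,
\[
e_n-e_{n+1}=-\frac{\Cov_n(y,e^{-J})}{\E_n[e^{-J}]}\ge c\Var_n(y).
\]
So $\Var_n(y)/e_n\le C\log(e_n/e_{n+1})$. Summing gives
\[
\sum_{n\le N}\frac{d_{n,k_n}(x;\nu)}{k_n}\le C\log(N+1).
\]
Multiplying the $n$th term by $k_n/n\to0$ makes the sum $o(\log N)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}
Under (U1)--(U2), the range of Gibbs conditioning for arbitrary factors in $\cM_\delta$ depends on which exceptions are allowed. At a prescribed level and along all portfolio sizes, no diverging block size is always admissible. At most levels, and uniformly over triangular arrays, the range is exactly $o(n/\log n)$, with the worst-case error \eqref{eq:main}. For one fixed factor law, blocks of size $o(n)$ are admissible after logarithmic averaging over the portfolio size.

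\emph{Extensions.} When $k(\log n)/n\to s\in(0,\infty)$, Theorems~\ref{thm:upper} and~\ref{thm:example} bound the worst case from both sides, but we have not found its exact value. Our proofs use Cram\'er's condition, which is stronger than the nonlattice condition of \citet{DVC}. They also use the fact that a single number, the survival probability, summarizes the factors. Portfolios with several obligor types lack this property and are not covered.

\appendix
\section{Appendix}\label{app:A}
Throughout this appendix, $\varphi$ is the standard normal density, so that $\gamma=\varphi(1)$.

\subsection{Proof of Lemma \ref{lem:second}}
We have $f_y(u,0)=r$ and $f_y(u,1)=(1-r)e^{\theta u}/\lambda_U(\theta)$. The tilt $\theta$ stays in a compact subset of the open domain of $\lambda_U$. Hence $y\mapsto f_y$ is $C^2$ in $L^1$, with bounded derivatives. By the product rule, $F_y$ is $C^2$ in $L^1$ and $\|\ddot F_y\|_1\le Ck^2$. For $y\le a$ this is at most $Ck\eta'(y)$, as required.

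Now let $y>a$. Put $h=\partial_y\log f_y$ and $\mathcal I=\E[h^2]=-\E[\dot h]$, with expectations under $Q_{x,q}$. Note that $\E[h]=0$. By Proposition~\ref{prop:tilt}, $r/y$ is smooth and positive on $R$, and it equals $1/\lambda_x$ at $y=0$. Consequently:
\begin{itemize}
\item on $\{X_1=0\}$, we have $h=1/y+O(1)$ and $\dot h=-1/y^2+O(1)$;
\item on $\{X_1=1\}$, we have $|h|+|\dot h|\le C(1+U_1)$.
\end{itemize}
It follows that
\[
\mathcal I=\frac1{\lambda_xy}+O(1),\qquad \mathcal I\ge\frac{\dot r^2}r\ge\frac cy,\qquad
\E|h|^3\le\frac C{y^2},\qquad \E[\dot h^2]\le\frac C{y^3}.
\]
Let $h_i$ be $h$ evaluated at the $i$th obligor, and let $H=(k\mathcal I)^{-1/2}\sum_{i\le k}h_i$. Then
\[
\frac{\ddot F_y}{F_y}=k\mathcal I\,(H^2-1)+\sum_{i\le k}(\dot h_i+\mathcal I).
\]
The last sum has centered i.i.d.\ terms, so its mean absolute value is at most $C\sqrt k\,y^{-3/2}$.

By the Berry--Esseen theorem, the distribution function of $H$ is within $C/\sqrt{ky}$ of the standard normal one. Also $\E[H^2]=1$, and $z\mapsto(1-z^2)_+$ has bounded variation. Therefore
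\[
\E|H^2-1|=2\,\E(1-H^2)_+\le2\int_{-1}^1(1-z^2)\varphi(z)\,dz+\frac C{\sqrt{ky}}=4\gamma+\frac C{\sqrt{ky}} .
\]
Combining these estimates,
\[
\tfrac12\|\ddot F_y\|_1\le\frac{2\gamma k}{\lambda_xy}+Ck+C\sqrt k\,y^{-3/2}.
\]
Finally, $y>a$ implies $k/y-k/(y+a)\le y^{-2}\le\sqrt k\,y^{-3/2}\le Ck\eta'(y)$. \qed

\subsection{Proof of Lemma \ref{lem:ent}}
Both sides are homogeneous of degree one in $Y$, so assume that $\E[Y]=1$. The right side minus the left side equals $\E[G(Y)]$, where
\[
G(u)=\tfrac16(u-1)^2+\tfrac13(u-1)\log u-u\log u+u-1 .
\]
We have $G(1)=G'(1)=0$ and $G''(u)=\frac13(1-1/u)^2\ge0$. Hence $G\ge0$. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}
Write $k=k_n$ and $V=\beta/\lambda_x$. By Proposition~\ref{prop:mix}, we may replace the conditional law of the block by the mixture $\int Q_{x_n,q}^{\otimes k}\,\pi_{n,x_n}(dq)$. Put $r_n=r(x_n,q_n)\sim q_n/\lambda_x$ and $\tau=\sqrt{kr_n}\to\infty$. For $p\in[0,1]$, let $\zeta(p)=k(p-r_n)/\tau$. Since $q\to0$ in probability and $\partial_qr(x,0)=1/\lambda_x$, the hypothesis gives
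\[
\zeta(r(x_n,q))\Rightarrow\cN(0,V).
\]

Let $S$ be the number of survivors in the block, and let $W$ be independent and uniform on $(0,1)$. Put $\tilde S=(S+W-kr_n)/\tau$. Suppose first that $S\sim\mathrm{Bin}(k,p)$. The de Moivre--Laplace local limit theorem, which applies whenever $kp(1-p)\to\infty$, and Scheff\'e's lemma show that
\begin{equation}\label{eq:llt}
\|\mathcal L(\tilde S)-\cN(\zeta(p),1)\|_{\TV}\to0,\qquad\text{uniformly for bounded }\zeta(p).
\end{equation}
Under the mixture, $S$ is $\mathrm{Bin}(k,r(x_n,q))$ given $q$. The densities $z\mapsto\E[\varphi(z-\zeta(r(x_n,q)))]$ converge pointwise to the density of $\cN(0,1+V)$. So, under the mixture, $\mathcal L(\tilde S)\to\cN(0,1+V)$ in total variation.

\emph{Lower bound.} Under an arbitrary sequence of i.i.d.\ laws, $S\sim\mathrm{Bin}(k,p_n)$ for some $p_n$. Passing to a subsequence, assume that $\zeta(p_n)\to h\in[-\infty,\infty]$.

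Suppose that $h$ is infinite. The mean of $\tilde S$ is $\zeta(p_n)+o(1)$, and its variance is at most $1+|\zeta(p_n)|/\tau+o(1)$. So $|\tilde S|\to\infty$ in probability, and the distance to the mixture tends to one.

Suppose that $h$ is finite. By \eqref{eq:llt}, the lower limit of the distance is at least $\|\cN(0,1+V)-\cN(h,1)\|_{\TV}$. This is at least $D(V)$. Indeed, the supremum defining $D(V)$ is attained on an interval $[-z,z]$, and $\cN(0,1+V)$ gives no more mass to $[h-z,h+z]$ than to $[-z,z]$.

\emph{Upper bound.} We compare with $Q_{x_n,q_n}^{\otimes k}$. In each component of the mixture, replace the tilt $\theta(x_n,q)$ of the defaulted losses by $\theta(x_n,q_n)$, and keep the survival probability $r(x_n,q)$. The relative entropy between the old and new components is at most $Ck(q-q_n)^2$, which tends to zero in probability. By Pinsker's inequality, the mixture changes by $o(1)$ in total variation.

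The modified mixture and $Q_{x_n,q_n}^{\otimes k}$ have the same conditional law given $S$. Their distance therefore equals the distance between the two laws of $\tilde S$, which tends to $D(V)$. \qed

\subsection{Proof of Lemma \ref{lem:binom}}
Let $p$ be the mass function of $B$, and put $\ell=Ke^{-t}\in[K^\varepsilon,K^{1-\varepsilon}]$. For some $\xi_j\in[(j-1)/K,j/K]$,
\[
\Delta(j):=\log\frac{p(j)}{p(j-1)}=\log\frac{K-j+1}j-g'(\xi_j).
\]
Uniformly for $j\le K/\log^2K$, this equals $\log(\ell/j)+o(1)$. For larger $j$, it is at most $2\log\log K-ct$, which tends to $-\infty$. Thus any mode $m$ of $p$ satisfies $m\sim\ell$. Moreover, for large $K$, we have $\Delta(j)\le-1/2$ whenever $j\ge2\ell$.

The second differences of $j\mapsto Kg(j/K)$ are $O(t/K)$, and $t\ell/K\to0$. So, uniformly for $1\le j\le2\ell$,
\[
\Delta(j+1)-\Delta(j)=-\log(1+1/j)+O(t/K)=-(1+o(1))\log(1+1/j).
\]
In particular, $\Delta$ decreases on this range. Since $\Delta(m)\ge0\ge\Delta(m+1)$, we get
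\[
\Delta(m+i)=-(1+o(1))\frac im+O(1/m),\qquad \frac{p(m+i)}{p(m)}=e^{-i^2/(2m)}(1+o(1)),
\]
uniformly for $i=O(\sqrt m)$. The bounds on $\Delta$ also give $p(m+i)\le Cp(m)e^{-|i|/(2\sqrt m)}$ for all $i$. Dominated convergence now proves the central limit theorem.

It follows that $p(0)\to0$ and that $B/K\to0$ in probability. The function $\psi$ is positive and continuous on the compact set $R$. So each of the two modifications in the statement changes the law of $B$ by $o(1)$ in total variation. \qed

\section{Appendix}\label{app:B}

\subsection{Proof of Proposition \ref{prop:tilt}}
By (U1), the domain of $\lambda_U$ is $(-\infty,\theta_0)$ for some $\theta_0\in(0,\infty]$. By (U2), $U$ is not constant. So $\partial_\theta\log M$ is strictly increasing, and at $\theta=0$ it equals $(1-q)\mu_U<x$.

If $\theta_0=\infty$, this derivative tends to $u^*$ as $\theta\to\infty$. If $\theta_0<\infty$, then $M\to\infty$ as $\theta\uparrow\theta_0$ by monotone convergence, and the derivative tends to infinity. In both cases there is a unique root $\theta(x,q)>0$. It is smooth on a neighborhood of $R$ by the implicit function theorem.

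Differentiating, and rewriting the equation for $\theta$, gives
\[
\partial_xJ=\theta,\qquad \partial_qJ=\frac{\lambda_U(\theta)-1}M,\qquad
\partial_q\theta=\frac{\lambda_U'(\theta)}{M^2\sigma^2},\qquad 1-r=\frac x{\Lambda_U'(\theta)} .
\]
All four quantities are positive, and the last two identities give $\partial_qr>0$. Compactness of $R$ yields the uniform bounds. The values at $q=0$ follow from $\theta=\theta_x$, $M=\lambda_x$ and $r=q/M$. \qed

\subsection{Proof of Proposition \ref{prop:BR}}
Let the obligors be i.i.d.\ with law $Q_{x,q}$, and put
\[
T_m=\sum_{i\le m}(U_iX_i-x),\qquad g(u)=e^{-\theta u}\mathbf 1\{u\ge0\},\qquad G_m(u)=\E[g(u+T_m)].
\]
A change of measure shows that $\PP_q(L_n\ge nx)=e^{-nJ}G_n(0)$. It also shows that the conditional law of the block has density $G_{n-k}(T_k)/G_n(0)$ with respect to $Q_{x,q}^{\otimes k}$. We claim that
\begin{equation}\label{eq:G}
\big|\theta\sigma\sqrt{2\pi m}\,G_m(u)-1\big|\le\frac{C(1+u^2)}m,\qquad u\in\R,\ m\ge1 .
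\end{equation}
Taking $u=0$ gives \eqref{eq:BR}. For $n$ large and $k\le n/2$, the claim shows that the density differs from one by at most $C(k+T_k^2)/n$. Since $\E[T_k^2]=k\sigma^2$, this gives \eqref{eq:iid}. In the remaining cases, \eqref{eq:iid} holds after enlarging $C$.

To prove \eqref{eq:G}, let $g_\pm(u)=\int_0^1g(u\pm z/m)\,dz$. Since $e^{\theta u}g(u)$ is nondecreasing,
\[
e^{-\theta/m}g_-\le g\le e^{\theta/m}g_+ .
\]
It therefore suffices to prove \eqref{eq:G} with $g_\pm$ in place of $g$. These functions are continuous and integrable, with Fourier transforms
\[
\hat g_\pm(t)=\frac1{\theta+it}\int_0^1e^{\pm itz/m}\,dz,\qquad \int_\R|\hat g_\pm(t)|\,dt\le Cm .
\]
Let $\chi$ be the characteristic function of $T_1$. Fourier inversion gives
\[
\E[g_\pm(u+T_m)]=\frac1{2\pi}\int_\R\operatorname{Re}\big(\hat g_\pm(t)e^{itu}\chi(t)^m\big)\,dt .
\]
Fix a small constant $t_0>0$, and split the integral at $|t|=t_0$.

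Since $U\ge0$ and $\theta>0$, the law of $U_1X_1$ under $Q_{x,q}$ dominates the measure $(1-q)M^{-1}\PP_U$. Hence
\[
|\chi(t)|\le1-c\big(1-|\E_{\PP_U}[e^{itU}]|\big).
\]
By (U2), $\sup_{|t|\ge t_0}|\chi(t)|\le1-c$ uniformly on $R$. So the range $|t|\ge t_0$ contributes at most $Cme^{-cm}$.

The fourth moments of $T_1$ are bounded on $R$. For $|t|\le t_0$ we may therefore write $\theta\hat g_\pm(t)e^{itu}\chi(t)^m=e^{A(t)+iB(t)}$, where $A$ and $B$ are real, $A(t)\le-m\sigma^2t^2/4$, and
\[
A(t)=-\tfrac12m\sigma^2t^2+O(t^2+mt^4),\qquad B(t)=O\big((1+|u|)|t|+m|t|^3\big).
\]
Using $1-\cos B\le B^2/2$, we obtain
\[
\big|e^{A(t)}\cos B(t)-e^{-m\sigma^2t^2/2}\big|\le Ce^{-m\sigma^2t^2/4}\big((1+u^2)t^2+mt^4+m^2t^6\big).
\]
The integral of the right side is at most $C(1+u^2)m^{-3/2}$. Finally,
\[
\frac1{2\pi\theta}\int_{-t_0}^{t_0}e^{-m\sigma^2t^2/2}\,dt=\frac1{\theta\sigma\sqrt{2\pi m}}+O(e^{-cm}).
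\]
This proves \eqref{eq:G}. \qed

\subsection{Proof of Proposition \ref{prop:mix}}
We may assume that $n$ is large. Given $L_n\ge nx$, the law of $q$ is proportional to $\PP_q(L_n\ge nx)\,\nu(dq)$. Since $U\ge0$, the probability $\PP_q(L_n\ge nx)$ is nonincreasing in $q$. The conditional mass of $(\bar q,1]$ is therefore at most
\[
\frac{\PP_{\bar q}(L_n\ge nx)}{\delta\,\PP_{1-\delta}(L_n\ge nx)}\le Ce^{-cn},
\]
by \eqref{eq:BR} and $\partial_qJ\ge c$. On $[0,\bar q]$, \eqref{eq:BR} then shows that the conditional law of $q$ has density $1+O(1/n)$ with respect to $\pi_{n,x}$. Integrating \eqref{eq:iid} over $q$ completes the proof. \qed

\end{document}
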